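\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\title{The corners of the least favorable prediction error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a non-degenerate random variable with finite variance $\sigma^2$, and let $L(X,\epsilon)$ be the smallest variance of $E[X|X+Y]$ over all $Y$ independent of $X$ with $\var Y\le\epsilon^2$. Huang (\cite{H}) proved that this minimum is attained and that it is strictly decreasing and right continuous in $\epsilon$. We determine how far the regularity statement can be improved. A subset of $(0,\infty)$ is the set of points of non-differentiability of $L(X,\cdot)$, for some such $X$, if and only if it is bounded and each of its points is isolated. These points can therefore accumulate on a set of positive Lebesgue measure, but they are never dense in an interval. For $\epsilon>\sigma$, the function always has a locally Lipschitz derivative. Examples show that the threshold $\sigma$ and the order of the Lipschitz constant near it are best possible, and that a second derivative can fail to exist at points above the threshold.
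\end{abstract}

\section{Introduction}

The least favorable noise for a square-integrable signal $X$ was investigated in 2022 by Ernst, Kagan and Rogers (\cite{EKR}). It is a random variable $Y$, independent of $X$ and of variance at most $\epsilon^2$, for which the error $E(X-E[X|X+Y])^2$ is as large as possible. They gave conditions for optimality and solved the problem for infinitely divisible $X$. Worst-case noise for this error also arises in jamming (\cite{ARB}), and the analogous problem for binary detection is treated in \cite{SV}. In 2023, Huang (\cite{H}) proved that a least favorable noise always exists, that it uses all of the available variance, and that the resulting error is strictly increasing and right continuous in $\epsilon$.

Here we ask how smooth this error really is. The mean square error is concave in the underlying distribution (\cite{GWSV,WV}), and it follows at once that the least favorable error is concave in $\epsilon^2$. It is therefore continuous, with at most countably many corners. We know of no finer general result. For Gaussian noise the error is infinitely differentiable in the noise level (\cite{GWSV}), whereas a general concave function can have any countable set of corners. Our main result, Theorem~\ref{thm:main}, identifies exactly which sets occur for the least favorable error: \emph{they are the bounded subsets of $(0,\infty)$ all of whose points are isolated.}

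Corners have a concrete meaning. The slopes of the supporting lines of the error, as a function of $\epsilon^2$, are the Lagrange multipliers of the variance constraint. A corner is thus a noise level at which the multiplier is not unique. An adversary who pays a fixed price per unit of variance chooses this level for a whole interval of prices.

Let us fix the notation. A \emph{signal} is a non-degenerate random variable $X$ with finite variance $\sigma^2$. A \emph{noise} is a square-integrable random variable $Y$ independent of $X$. We write $S=X+Y$ and
\[
m(Y):=E(X-E[X|S])^2,\qquad L(X,\epsilon):=\inf_{\var Y\le\epsilon^2}\var E[X|S].
\]
It is convenient to work with
\[
M(t):=\sup_{\var Y\le t}m(Y)=\sigma^2-L(X,\sqrt t).
\]
These quantities do not change when $X$ or $Y$ is shifted, and $L(aX,a\epsilon)=a^2L(X,\epsilon)$ for $a>0$. A noise attaining $M(t)$ is \emph{least favorable at $t$}; we take it to be centered unless we say otherwise. A \emph{corner} is a number $\epsilon>0$ at which $L(X,\cdot)$ is not differentiable, or equivalently, such that $M$ is not differentiable at $\epsilon^2$. The letter $\xi$ denotes a symmetric random sign independent of the signal, $\|\cdot\|$ is the $L^2$ norm, and $\sgn0=1$. The positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise.

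The proof of the main result has three steps.
\begin{enumerate}[(i)]
\item Reweighting a least favorable noise changes its second moment smoothly, unless $|Y|$ is constant. At a corner the least favorable noise must therefore be $\epsilon\xi$, which forces $\epsilon\le\sigma$.
\item If $\epsilon'\xi$ is also least favorable at a nearby level, then reweighting a four-point noise shows that the corner at $\epsilon$ is small. Hence corners are isolated.
\item To create corners, we start with a signal for which $\epsilon\xi$ is least favorable for all small $\epsilon$. For each desired corner $\epsilon_j$ we add a light, distant pair of atoms at mutual distance $2\epsilon_j$.
\end{enumerate}

Section~\ref{sec:nec} carries out the first two steps, and Section~\ref{sec:con} the third. Section~\ref{sec:above} treats the range $\epsilon>\sigma$. For $\sigma=1$ and $0<\theta\le1$, we prove there that $M'$ is Lipschitz on $[1+\theta,\infty)$ with constant $C/\theta$. We then show by example that a corner can occur at $t=1$, that the order $1/\theta$ is attained as $\theta\to0$, and that $M''$ can fail to exist at any prescribed integer $t\ge2$. One computation is deferred to the Appendix.

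\section{Restrictions on the corners}\label{sec:nec}

This section leads to Theorem~\ref{thm:nec}, which shows that corners are bounded by $\sigma$ and isolated. We use the following result throughout.

\begin{proposition}[{\cite[Theorems 4, 7 and 10]{H}}]\label{prop:H}
For every signal and every $t>0$, a least favorable noise at $t$ exists, and each such noise has variance exactly $t$. The function $M$ is strictly increasing.
\end{proposition}

The facts in the next lemma are standard (see \cite{AVR,EKR,WV}).

\begin{lemma}\label{lem:basic}
The function $M$ is concave and $1$-Lipschitz on $[0,\infty)$. If $\tau>0$ and the noise $Y$ has mean $\tau E[X]$ and variance $\tau\sigma^2$, then
\begin{equation}\label{eq:lin}
m(Y)=\frac{\tau\sigma^2}{1+\tau}-\Big\|E[X|S]-\frac{S}{1+\tau}\Big\|^2 .
\end{equation}
Hence $M(\tau\sigma^2)\le\tau\sigma^2/(1+\tau)$. For integer $\tau$, this bound is attained by the sum of $\tau$ independent copies of $X$.
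\end{lemma}

\begin{proof}
The quantity $m(Y)=\inf_gE(X-g(X+Y))^2$ is an infimum of linear functionals of the law of $Y$. Mixing centered noises thus shows that $M$ is concave. Equation \eqref{eq:lin} is Pythagoras' theorem for the estimator $S/(1+\tau)$. It gives $0\le M(t)\le t$, so the increasing concave function $M$ is $1$-Lipschitz. For a sum of $\tau$ copies, $E[X|S]=S/(1+\tau)$ by exchangeability.
\end{proof}

We shall also use a simple property of concave functions. If a concave function lies above a differentiable function near an interior point, and the two agree at that point, then the concave function is differentiable there with the same derivative. Such minorants of $M$ come from the following identity.

\begin{lemma}\label{lem:tilt}
Let $(Y,W)$ be independent of $X$, with $E[Y^2]<\infty$ and $|W|\le1$. For $|u|\le1$ with $1+uE[W]>0$, let $Y_u$ be a noise with law
\[
P(Y_u\in\cdot\,)=\frac{E[(1+uW)\mathbf 1_{\{Y\in\cdot\}}]}{1+uE[W]}.
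\]
Put $\overline W=E[W|S]$ and $\Gamma=\cov(W,X|S)$. Then there is a number $A$, not depending on $u$, such that
\begin{equation}\label{eq:tilt}
(1+uE[W])\,m(Y_u)=m(Y)+uA-u^2E\Big[\frac{\Gamma^2}{1+u\overline W}\Big],
\end{equation}
where $0/0=0$.
\end{lemma}

\begin{proof}
Reweighting by $1+uW$ preserves the law of $X$ and its independence from $Y$. With $R=X-E[X|S]$, the left side of \eqref{eq:tilt} is therefore the infimum of $E[(1+uW)(R-b(S))^2]$ over Borel functions $b$. The conditional expectation of the integrand given $S$ is
\[
E[(1+uW)R^2|S]-2u\Gamma\,b(S)+(1+u\overline W)\,b(S)^2 .
\]
Where $1+u\overline W=0$, the variable $W$ is conditionally constant and $\Gamma=0$. Minimizing pointwise in $b(S)$ gives \eqref{eq:tilt} with $A=E[WR^2]$.
\end{proof}

For a centered noise $Y$ of variance $\epsilon^2>0$, define
\[
v(Y):=E(|Y|-\epsilon)^2 .
\]
This vanishes exactly when $Y$ has the law of $\epsilon\xi$.

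\begin{proposition}\label{prop:minor}
Let $Y$ be least favorable at $t>0$, and suppose that $v=v(Y)>0$. Then $M$ is differentiable at $t$, and
\begin{equation}\label{eq:minor}
M(t+h)\ge M(t)+M'(t)h-\frac{36h^2}{v}\qquad\text{for }|h|\le v/3 .
\end{equation}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:tilt} with $W=(Y^2-t)/(Y^2+t)$. Since $(|Y|+\sqrt t)^2\ge Y^2+t$,
\[
V:=E[W(Y^2-t)]=E[W^2(Y^2+t)]\ge v .
\]
If $Y^2\ge3t$ then $W\ge1/2$, so that always $|Y|\le\sqrt{3t}+2|WY|$. As $\Gamma=-\cov(W,Y|S)$, we obtain
\[
|\Gamma|\le E\big[|WY|\,\big|\,S\big]+|\overline W|\,E\big[|Y|\,\big|\,S\big]
\le3E\big[|WY|\,\big|\,S\big]+\sqrt{3t}\,|\overline W| .
\]
The Jensen and Cauchy--Schwarz inequalities now give
\[
E[\Gamma^2]\le\big(3\|WY\|+\sqrt{3t}\,\|W\|\big)^2\le12V .
\]

We have $E[Y_u^2]=t+h$, where $h=uV/(1+uE[W])$. As $u$ runs over $[-1/2,1/2]$, the number $h$ covers $[-V/3,V/3]$. For these $u$, and with $\lambda=(A-M(t)E[W])/V$, identity \eqref{eq:tilt} yields
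\begin{align*}
M(t+h)\ge m(Y_u)&=M(t)+\lambda h-\frac{h^2}{V^2}\,E\Big[\frac{1+uE[W]}{1+u\overline W}\,\Gamma^2\Big]\\
&\ge M(t)+\lambda h-\frac{36h^2}{V}.
\end{align*}
By concavity, $M'(t)$ exists and equals $\lambda$.
\end{proof}

Noises with small $v(Y)$ are handled by soft thresholding.

\begin{lemma}\label{lem:soft}
Let $X$ and $Y$ be centered, with $\var Y=\epsilon^2>0$, and let $T(s)=(|s|-\epsilon)_+\sgn s$. Then
\[
m(Y)\le E(X-T(S))^2\le\frac{\sigma^2}{2}+v(Y)-\frac12E\big[X|X|\big]\,E[\sgn Y].
\]
\end{lemma}

\begin{proof}
It suffices to check that, for all real $x$ and $y$,
\[
(x-T(x+y))^2\le(|y|-\epsilon)^2+\tfrac12x^2(1-\sgn x\sgn y).
\]
If the signs agree, then $T(x+\epsilon\sgn y)=x$, and the bound holds because $T$ is $1$-Lipschitz. If they differ, we may assume by symmetry that $x\ge0\ge y$. Then $T(x+y)$ either lies in $[0,x]$ or equals $x+y+\epsilon$. The squared error is accordingly at most $x^2$ or equal to $(|y|-\epsilon)^2$.
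\end{proof}

\begin{theorem}\label{thm:nec}
Let $\epsilon$ be a corner for the signal $X$, and let $J>0$ be the left derivative of $M$ at $\epsilon^2$ minus its right derivative. Then:
\begin{enumerate}[(i)]
\item the law of $\epsilon\xi$ is the only centered least favorable law at $\epsilon^2$;
\item $\epsilon\le\sigma$;
\item every other corner $\epsilon'$ satisfies $|\epsilon'-\epsilon|\ge\epsilon J^2/80$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:H} and \ref{prop:minor}. Lemmas~\ref{lem:soft} and \ref{lem:basic} then give $M(\epsilon^2)=m(\epsilon\xi)\le\sigma^2/2=M(\sigma^2)$. Since $M$ is strictly increasing, (ii) follows.

For (iii), put $t=\epsilon^2$, $h=\epsilon'-\epsilon$ and $\delta=|h|/\epsilon$. As $J\le1$, we may assume that $\delta\le1/4$. Let $W$ be a symmetric sign independent of $(X,\xi)$, and apply Lemma~\ref{lem:tilt} to $Y=\xi(\epsilon+hW)$. Write $F(u)=m(Y_u)$ and $K=E[\Gamma^2]$. Then
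\begin{equation}\label{eq:F}
F(u)\le M(t+h^2+2u\epsilon h),\qquad F(0)\ge M(t),\qquad F(1)=M\big((\epsilon+h)^2\big).
\end{equation}
The first relation comes from computing $E[Y_u^2]$. The second holds because $\xi W$ is independent of $(X,\xi)$, and revealing it reduces the noise to $\epsilon\xi$. The third is part (i) at the corner $\epsilon'$.

We first show that $K$ is small. By \eqref{eq:tilt},
\[
2F(\tfrac12)-F(0)-F(1)=E\Big[\frac{\Gamma^2}{(1+\overline W)(2+\overline W)}\Big]\ge\frac K6 .
\]
Recall that $M$ is increasing and $1$-Lipschitz. By \eqref{eq:F}, the left side is at most $2h(\epsilon+h)$ if $h>0$, and at most $2\epsilon|h|$ if $h<0$. In both cases $K\le15\delta\epsilon^2$.

Now let $0<u\le1/2$. By \eqref{eq:tilt} and \eqref{eq:F},
\[
F(u)+F(-u)=2F(0)-u^2E\Big[\frac{2\Gamma^2}{1-u^2\overline W^2}\Big]\ge2M(t)-40u^2\delta\epsilon^2 .
\]
For an upper bound, we estimate $M(t+h^2+2u\epsilon|h|)$ by the right tangent line at $t$, and $M(t+h^2-2u\epsilon|h|)$ by the left tangent line. Both slopes lie in $[0,1]$, so
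\[
F(u)+F(-u)\le2M(t)+2\delta^2\epsilon^2-2Ju\delta\epsilon^2 .
\]
Together these give $J\le\delta/u+20u$. The choice $u=\sqrt{\delta/20}$ yields $J^2\le80\delta$.
\end{proof}

\section{Signals with prescribed corners}\label{sec:con}

We now show that boundedness and isolation are the only restrictions on the set of corners (Theorem~\ref{thm:main}). Following the Lagrangian approach of \cite{EKR}, we prove that a noise is least favorable by finding an estimator whose risk is bounded by a quadratic function of the value of the noise.

Let $B$ be the sum of three independent random variables uniform on $[-1/2,1/2]$. Its density $f$ is even, nonincreasing on $[0,\infty)$, bounded by $1$, and positive exactly on $(-3/2,3/2)$. Moreover, $f$ has a Lipschitz derivative on $\mathbb R$. The error in predicting $B$ from $B+\epsilon\xi$ is
\[
m_B(\epsilon)=2\epsilon^2\int_{-3/2}^{3/2}\frac{f(x)f(x+2\epsilon)}{f(x)+f(x+2\epsilon)}\,dx .
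\]
The integrand is differentiable in $\epsilon$, with derivative bounded by $2\sup|f'|$. Hence $m_B$ is differentiable on $(0,\infty)$.

The next lemma says that $\epsilon\xi$ is least favorable for $B$ when $\epsilon$ is small, with a margin that is uniform in $\epsilon$. It is proved in the Appendix.

\begin{lemma}\label{lem:base}
There are constants $\epsilon_0\in(0,1/10]$ and $c_0\in(0,1]$ with the following property. Put $q(d)=c_0\min(d^2,d^5)$. For each $\epsilon\in(0,\epsilon_0]$ there are a number $\lambda_\epsilon$ and a Borel function $g_\epsilon$, with $|g_\epsilon(s)|\le|s|+1$, such that for all real $y$,
\[
E(B-g_\epsilon(B+y))^2\le m_B(\epsilon)+\lambda_\epsilon(y^2-\epsilon^2)-q\big(\big||y|-\epsilon\big|\big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
A set $\mathcal A\subset(0,\infty)$ is the set of corners of some signal $X$ if and only if $\mathcal A$ is bounded and each point of $\mathcal A$ is isolated in $\mathcal A$. In that case $X$ can be chosen to have all exponential moments, and to be bounded if $\mathcal A$ is finite.
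\end{theorem}

\begin{proof}
Necessity is contained in Theorem~\ref{thm:nec}. Conversely, let $\mathcal A$ be bounded, with all points isolated. Then $\mathcal A$ is at most countable, and we list its distinct points as $\epsilon_1,\epsilon_2,\dots$; the list may be finite or empty. By scaling, we may assume that $\mathcal A\subset(0,\epsilon_0]$.

\emph{The signal.} Put $z_j=10j$. Because $\epsilon_j$ is isolated, we can choose
\begin{equation}\label{eq:par}
0<w_j<\min\Big\{\frac{c_0}{64},\ \epsilon_j,\ \inf_{i\ne j}|\epsilon_i-\epsilon_j|\Big\},
\qquad
0<p_j\le\min\Big\{\frac{2^{-j}c_0w_j^5}{18z_j^2},\ e^{-j^2}\Big\}.
\end{equation}
Add to the law of $B$ a mass $p_j/2$ at each of the points $z_j\pm\epsilon_j$, for every $j$. We call these two atoms the $j$th \emph{pair}. Let $\mu$ be the resulting measure, let $Z=1+\sum_jp_j$, and let $X$ have law $\mu/Z$. Then $X$ has all exponential moments, is bounded if $\mathcal A$ is finite, and satisfies
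\[
\sigma^2\le\tfrac14+\sum_jp_j(z_j^2+\epsilon_j^2)<1 .
\]

For $0<\epsilon<1$, the observation $X+\epsilon\xi$ reveals whether $X$ came from $B$ or from a pair, and from which pair. It also identifies the atom of the $j$th pair, unless $\epsilon=\epsilon_j$ and the observation is $z_j$. Therefore
\begin{equation}\label{eq:value}
Z\,m(\epsilon\xi)=m_B(\epsilon)+\frac{\epsilon^2}{2}\sum_jp_j\mathbf 1_{\{\epsilon=\epsilon_j\}},\qquad0<\epsilon<1 .
\end{equation}

\emph{There are no corners outside $\mathcal A$.} Suppose that $\epsilon\notin\mathcal A$ is a corner. By Theorem~\ref{thm:nec} and \eqref{eq:value}, we have $\epsilon<1$ and $ZM(\epsilon^2)=m_B(\epsilon)$. But \eqref{eq:value} also gives $ZM(t)\ge m_B(\sqrt t)$ for all $t\in(0,1)$. Thus a differentiable minorant touches $M$ at $\epsilon^2$, which is a contradiction.

\emph{Every point of $\mathcal A$ is a corner.} Fix $i$, write $\epsilon=\epsilon_i$, and let $\kappa\in\{0,1\}$. We construct an estimator $g$ for each value of $\kappa$.

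For an atom $x$ of the $j$th pair, call the closed intervals of radius $w_j$ about $x-\epsilon$ and $x+\epsilon$ the \emph{windows} of $x$. They lie in $[z_j-1,z_j+1]$. If $j\ne i$, the centers of windows belonging to different atoms of the pair differ by $2\epsilon_j$, $2|\epsilon_j-\epsilon|$ or $2(\epsilon_j+\epsilon)$. Such windows are disjoint by \eqref{eq:par}, and we set $g=x$ on the windows of $x$. The $i$th pair has three disjoint windows, centered at $z_i-2\epsilon$, $z_i$ and $z_i+2\epsilon$. On them we set, respectively,
\[
g(s)=z_i-\epsilon,\qquad g(s)=z_i+\kappa(s-z_i),\qquad g(s)=z_i+\epsilon .
\]
Outside all windows we set $g=g_\epsilon$. Note that $|g(s)|\le|s|+1$ everywhere.

Fix $y\in\mathbb R$ and put $d=\big||y|-\epsilon\big|$. We bound the contributions to the risk $\int(x-g(x+y))^2\mu(dx)$ separately.
\begin{enumerate}[(a)]
\item If $d\le w_j$, then each atom $x$ of the $j$th pair is moved by $y$ into one of its own windows. The pair contributes $0$ if $j\ne i$. If $j=i$, one atom is recovered exactly and the other lands in the middle window. The contribution is then
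\[
\tfrac12p_i\big(\epsilon^2+\kappa(y^2-\epsilon^2)\big).
\]
This expression is nonnegative for every real $y$.
\item If $d>w_j$, then each atom $x$ of the $j$th pair satisfies
\[
|x-g(x+y)|\le2|x|+|y|+1\le3z_j\max(1,d),
\]
while $q(d)\ge c_0w_j^5\max(1,d)^2$. By \eqref{eq:par}, the pair contributes at most $2^{-j-1}q(d)$. All such pairs together contribute at most $q(d)/2$.
\item The variable $B+y$ can enter a window only if $y\ge7$, and then only the windows of a single pair, say the $j$th. This has probability at most $8w_j$, and the error is at most $|y|+4\le2d$. Replacing $g_\epsilon$ by $g$ thus raises the contribution of $B$ by at most $32w_jd^2\le q(d)/2$.
\end{enumerate}
The margin in Lemma~\ref{lem:base} absorbs (b) and (c). Using \eqref{eq:value}, we conclude that for all $y$,
\[
\int(x-g(x+y))^2\mu(dx)\le Z\,m(\epsilon\xi)+\Big(\lambda_\epsilon+\frac{\kappa p_i}{2}\Big)(y^2-\epsilon^2).
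\]
Integrating against a least favorable law at $t$ gives
\[
M(t)\le m(\epsilon\xi)+\frac{\lambda_\epsilon+\kappa p_i/2}{Z}\,(t-\epsilon^2),\qquad t>0 .
\]
Equality holds at $t=\epsilon^2$, since $m(\epsilon\xi)\le M(\epsilon^2)$. The two values of $\kappa$ give supporting lines of different slopes, so $\epsilon$ is a corner.
\end{proof}

\begin{remark}
Take for $\mathcal A$ the midpoints of the bounded gaps of a Cantor set of positive measure in $[1,2]$. Theorem~\ref{thm:main} gives a signal whose corners accumulate at every point of the Cantor set, while $L(X,\cdot)$ is differentiable at each of those points. On the other hand, no signal has corners dense in an interval. We do not know whether every infinite set allowed by the theorem can be realized by a bounded signal.
\end{remark}

\section{Smoothness of $L(X,\epsilon)$ for $\epsilon>\sigma$}\label{sec:above}

By Theorem~\ref{thm:nec}, $M$ is differentiable on $(\sigma^2,\infty)$. Theorem~\ref{thm:lip} strengthens this to a Lipschitz bound on $M'$ that is uniform over signals of a given variance, and Theorem~\ref{thm:sharp} shows that the bound is sharp. We first need a quantitative form of Theorem~\ref{thm:nec}(ii).

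\begin{lemma}\label{lem:v}
Let $\sigma=1$ and $t>1$. Every least favorable noise $Y$ at $t$ satisfies $v(Y)\ge c\min(1,t-1)$.
\end{lemma}

\begin{proof}
Center $X$, and put $\epsilon=\sqrt t$, $v=v(Y)$, $\eta=\sgn Y$ and $U=E(|X|-1/\epsilon)^2\le2$. Since $E[Y]=0$ and $\|Y-\epsilon\eta\|^2=v$, we have $|E[\eta]|\le\sqrt v$. Since $E[X]=0$, we have $\big|E[X|X|]\big|=\big|E[X(|X|-1/\epsilon)]\big|\le\sqrt U$. The function $M$ is increasing and concave, with $M(1)=1/2$ and $M(2)=2/3$. Hence, by Lemma~\ref{lem:soft},
\begin{equation}\label{eq:chain}
\tfrac12+\tfrac16\min(1,t-1)\le M(t)\le E(X-T(S))^2\le\tfrac12+v+\tfrac12\sqrt{Uv}.
\end{equation}
This settles the case $t\ge2$.

Let $\theta=t-1<1$. We may assume that $v\le1/4$, so that each value of $\eta$ has probability at least $1/4$. By \eqref{eq:chain}, \eqref{eq:lin} and Pythagoras' theorem,
\[
\|T(S)-E[X|S]\|^2\le v+\tfrac12\sqrt{Uv},\qquad
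\Big\|\frac S{1+t}-E[X|S]\Big\|^2\le\frac t{1+t}-\frac12\le\frac\theta4 .
\]
The function $N(s)=T(s)-s/(1+t)$ is $1$-Lipschitz, and so
\[
\|N(X+\epsilon\eta)\|^2\le\big(\|N(S)\|+\sqrt v\big)^2\le6v+\tfrac32\sqrt{Uv}+\theta .
\]
Given $X$, the event $\{\eta=\sgn X\}$ has probability at least $1/4$. On this event,
\[
|N(X+\epsilon\eta)|=\frac t{1+t}\,\Big||X|-\frac1\epsilon\Big| .
\]
Thus $U/16\le6v+\frac32\sqrt{Uv}+\theta$, which implies $U\le C(v+\theta)$. Returning to \eqref{eq:chain}, we find $\theta/6\le v+C\sqrt{v(v+\theta)}$, and hence $v\ge c\theta$.
\end{proof}

\begin{theorem}\label{thm:lip}
There is an absolute constant $C$ such that, for every signal of variance $1$ and every $\theta\in(0,1]$,
\[
|M'(t)-M'(t')|\le\frac C\theta\,|t-t'|\qquad\text{for all }t,t'\ge1+\theta .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:v}, inequality \eqref{eq:minor} holds at each $t\ge1+\theta$ with $c\theta$ in place of $v$. Let $1+\theta\le t<t'\le t+c\theta/3$. Apply the inequality from $t$ to $t'$ and from $t'$ to $t$, and add. With concavity, this gives
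\[
0\le M'(t)-M'(t')\le\frac{72}{c\theta}(t'-t).
\]
The general case follows by subdividing $[t,t']$.
\end{proof}

Part (iii) of the next theorem uses the fact that $E[X|S]$ is linear when the characteristic function of the noise is a power of that of the signal (\cite{AVR,EKR}). The signal there is a Bernoulli variable plus an infinitely divisible one. Real convolution powers of a law of this kind are studied in \cite{LMM}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item If $X$ is a symmetric sign, then $\epsilon=\sigma=1$ is a corner.
\item For every sufficiently small $\theta>0$ there is a two-valued signal of variance $1$ for which the Lipschitz constant of $M'$ on $[1+\theta,\infty)$ is at least $c/\theta$.
\item For every integer $n\ge2$ there is a signal for which $M$ is not twice differentiable at $n\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
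(i) Put $\gamma=12/25$. Let $g$ be the odd function with $g(s)=\gamma s$ for $0\le s<1$ and $g(s)=1-\gamma(2-s)_+$ for $s\ge1$. Define
\[
r_\pm(y)=\tfrac12\big[(1-g(y+1))^2\pm(1+g(y-1))^2\big].
\]
The even function $r_+$ is the risk $E(X-g(X+y))^2$. We claim that
\begin{equation}\label{eq:rad}
1+\gamma(y^2-1)-2r_+(y)\ge c\,(|y|-1)^2 .
\end{equation}
Indeed, the left side is
\begin{itemize}
\item equal to $1-\gamma-2\gamma^2>0$ for $y=0$;
\item at least $\gamma(1-2\gamma)(y-1)^2$ for $0<y<2$;
\item equal to $8\gamma-3-2\gamma h+\gamma(1-\gamma)h^2\ge7\gamma-\gamma^2-3>0$ for $y=3-h$, $0\le h\le1$;
\item equal to $\gamma(y^2-1)-3\ge(\gamma-\frac38)(y^2-1)$ for $y\ge3$.
\end{itemize}
It follows that $M(t)\le\frac12+\frac6{25}(t-1)$. By Lemma~\ref{lem:basic}, also $M(t)\le\frac12+\frac14(t-1)$ and $M(1)=\frac12$. So $M$ has two supporting lines at $1$.

(ii) Let $P(X=\pm1)=(1\pm a)/2$ with $0<a\le1/2$, so that $\sigma^2=1-a^2$. The risk of the same estimator $g$ is now $r_++ar_-$. The function $r_-$ is odd, bounded, and Lipschitz on $(0,2)$, with $r_-(1)=-1/2$. Hence $|r_-(y)+y/2|\le C\big||y|-1\big|$. Combining this with \eqref{eq:rad} and completing the square, we get
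\[
r_+(y)+ar_-(y)\le\tfrac12+\tfrac6{25}(y^2-1)-\tfrac12ay+Ca^2 .
\]
Integration against a centered noise gives $M(\sigma^2+h)\le\sigma^2/2+\frac6{25}h+Ca^2$. Since $M(\sigma^2)=\sigma^2/2$, concavity yields
\begin{equation}\label{eq:up}
M'(\sigma^2+h)\le\frac6{25}+\frac{Ca^2}{h},\qquad h>0 .
\end{equation}

A centered independent copy $Y$ of $X$ is least favorable at $\sigma^2$, and $v(Y)\ge\var|Y|=a^2(1-a^2)\ge a^2/2$. By Proposition~\ref{prop:minor}, $M'(\sigma^2)$ exists. It equals $1/4$, because the upper bound of Lemma~\ref{lem:basic} touches $M$ there. Using \eqref{eq:minor} and concavity, for $0<h\le a^2/12$ we obtain
\begin{equation}\label{eq:low}
M'(\sigma^2+h)\ge\frac{M(\sigma^2+2h)-M(\sigma^2+h)}{h}\ge\frac14-\frac{288h}{a^2}.
\end{equation}
By \eqref{eq:up} and \eqref{eq:low}, there are absolute constants $0<c_1<C_1$ such that $M'$ drops by at least $1/300$ between $\sigma^2+c_1a^2$ and $\sigma^2+C_1a^2$. For the signal $X/\sigma$, the same drop occurs between $1+\theta$ and $1+(C_1/c_1)\theta$, where $\theta=c_1a^2/(1-a^2)$. Every sufficiently small $\theta$ is of this form.

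(iii) The function
\[
G(x)=(1+x)\exp\Big(\frac{x^{n+2}}{1-x}\Big)
\]
is analytic and has no zeros in the unit disc, and its Taylor coefficients are nonnegative. Let $X$ have the characteristic function $\phi(\omega)=G(e^{i\omega}/2)/G(1/2)$. For $\tau\ge1$, take the branch of $G^\tau$ equal to $1$ at $0$. It can be written as
\[
G(x)^\tau=\sum_{j\ge0}a_j(\tau)x^j=(1+x)^\tau+\tau x^{n+2}\,\frac{(1+x)^\tau}{1-x}\,Q(x),
\]
where the power series $Q$ has nonnegative coefficients and $Q(0)=1$. The numbers $\binom\tau j$ are nonnegative for $j\le\lceil\tau\rceil$. From $j=\lceil\tau\rceil$ on, they alternate in sign, with nonincreasing absolute values at most $1$. Their partial sums, which are the coefficients of $(1+x)^\tau/(1-x)$, are therefore at least $1$. Consequently,
\begin{equation}\label{eq:coef}
a_j(\tau)=\binom\tau j\quad(j\le n+1),\qquad a_j(\tau)\ge\tau-1\ge0\quad(j\ge n+2).
\end{equation}
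We have the absolutely convergent expansion $\phi(\omega)^\tau=\sum_jb_j(\tau)e^{ij\omega}$, with $b_j(\tau)=2^{-j}a_j(\tau)/G(1/2)^\tau$.

Put $D(\tau)=\tau\sigma^2/(1+\tau)-M(\tau\sigma^2)\ge0$. For any noise $Y$ with characteristic function $\chi$,
\begin{equation}\label{eq:four}
\tau\phi'(\omega)\chi(\omega)-\phi(\omega)\chi'(\omega)
=i(1+\tau)\,E\Big[\Big(E[X|S]-\frac S{1+\tau}\Big)e^{i\omega S}\Big].
\end{equation}
If $\tau\ge n$, then by \eqref{eq:coef} the function $\chi=\phi^\tau$ is the characteristic function of a noise with mean $\tau E[X]$ and variance $\tau\sigma^2$. For this noise \eqref{eq:four} vanishes identically, so $E[X|S]=S/(1+\tau)$. By \eqref{eq:lin}, $D(\tau)=0$.

Now let $n-1/2\le\tau<n$, and allow constants to depend on $n$. Take $Y$ least favorable at $\tau\sigma^2$, shifted to have mean $\tau E[X]$. By \eqref{eq:lin}, the right side of \eqref{eq:four} has modulus at most $(1+\tau)\sqrt{D(\tau)}$. As $|\phi|$ is bounded away from zero, this gives $|(\chi/\phi^\tau)'|\le C\sqrt{D(\tau)}$. Hence
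\[
|\chi-\phi^\tau|\le C\sqrt{D(\tau)}\qquad\text{on }[-2\pi,2\pi].
\]
The Fej\'er kernel
\[
H(y)=\Big(\frac{\sin\pi y}{\pi y}\Big)^2=\frac1{2\pi}\int_{-2\pi}^{2\pi}\Big(1-\frac{|\omega|}{2\pi}\Big)e^{i\omega y}\,d\omega
\]
equals $1$ at $0$ and vanishes at the other integers. Therefore
\[
0\le E[H(Y-n-1)]\le b_{n+1}(\tau)+C\sqrt{D(\tau)} .
\]
By \eqref{eq:coef}, $b_{n+1}(\tau)\le-c(n-\tau)$. Thus $D(\tau)\ge c(n-\tau)^2$ on $[n-1/2,n)$, while $D=0$ on $[n,\infty)$. So $D''(n)$ does not exist, and neither does $M''(n\sigma^2)$.
\end{proof}

\section{Appendix}

It remains to establish the estimate for the signal $B$ used in Section~\ref{sec:con}.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Throughout, $\epsilon$ is smaller than a suitable absolute constant. Define
\[
k(s)=\begin{cases}
\epsilon\,\dfrac{f(s-\epsilon)-f(s+\epsilon)}{f(s-\epsilon)+f(s+\epsilon)},&|s|<\frac32+\epsilon,\\[3mm]
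s-\frac32\sgn s,&|s|\ge\frac32+\epsilon,
\end{cases}
\]
and $g_\epsilon(s)=s-k(s)$. Then $|g_\epsilon(s)|\le|s|+1$, and $g_\epsilon(B+\epsilon\xi)=E[B|B+\epsilon\xi]$. The function $k$ is continuous, odd, and nonnegative on $[0,\infty)$. It also has the following properties:
\begin{enumerate}[label=(A.\arabic*)]
\item $|k|\le\epsilon$ on $[-\frac32-\epsilon,\frac32+\epsilon]$, and $k=\epsilon$ on $[\frac32-\epsilon,\frac32+\epsilon]$;
\item $k(\frac32+y)=\max(y,\epsilon)$ for $y\ge0$;
\item $|k|+|k'|\le C\epsilon^2$ on $[-1,1]$.
\end{enumerate}
The last one holds because $f$ and $f'$ are Lipschitz and the denominator is bounded below on $[-1,1]$.

Put $K_l(y)=E[k(B+y)^l]$ for $l=1,2$, and $\Phi(y)=2yK_1(y)-K_2(y)$. The risk of $g_\epsilon$ is
\[
\rho(y):=E(B-g_\epsilon(B+y))^2=y^2-\Phi(y).
\]
It is even, and $\rho(\epsilon)=m_B(\epsilon)$. Since $B$ is a sum of three uniform variables, $K_l$ is three times continuously differentiable, with
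\[
K_l'''(y)=k(y+\tfrac32)^l-3k(y+\tfrac12)^l+3k(y-\tfrac12)^l-k(y-\tfrac32)^l .
\]
Set $\psi(y)=\Phi'(y)/(2y)$ and $\lambda_\epsilon=1-\psi(\epsilon)$. We must bound from below, for $y\ge0$, the margin
\[
\Delta(y):=\rho(\epsilon)+\lambda_\epsilon(y^2-\epsilon^2)-\rho(y)=\int_\epsilon^y2u\,\big(\psi(u)-\psi(\epsilon)\big)\,du .
\]

First let $0\le y\le1/2$. By (A.2), (A.3) and $k(y-\frac32)\le0$,
\[
K_1'''(y)\ge\max(y,\epsilon)-C\epsilon^2\ge0 .
\]
As $K_1$ is odd, $K_1''(0)=0$, and so $K_1''(y)\ge0$. Next, the difference $k(\frac32+y)^2-k(\frac32-y)^2$ is zero for $y\le\epsilon$ and at most $y^2$ for $y>\epsilon$. Also, $|k(\frac12+y)^2-k(\frac12-y)^2|\le C\epsilon^4y$ by (A.3). Hence $K_2'''(y)\le y^2+C\epsilon^4y$, and
\[
\Phi'''(y)=2yK_1'''(y)+6K_1''(y)-K_2'''(y)\ge y\big(\max(y,\epsilon)-C\epsilon^2\big)\ge\frac{y^2}2 .
\]
Since $\Phi'(0)=0$, it follows that for $0<y\le1/2$,
\[
\psi'(y)=\frac1{2y^2}\int_0^yu\,\Phi'''(u)\,du\ge\frac{y^2}{16}.
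\]
Whether $y\ge\epsilon$ or $y<\epsilon$, we conclude that
\begin{align*}
\Delta(y)&\ge\frac1{24}\int_\epsilon^yu(u^3-\epsilon^3)\,du\\
&=\frac{(y-\epsilon)^2(2y^3+4\epsilon y^2+6\epsilon^2y+3\epsilon^3)}{240}\ge\frac{|y-\epsilon|^5}{240}.
\end{align*}

Before treating larger $y$, we estimate $\lambda_\epsilon$. For $|u|\le\epsilon$, property (A.1) gives
\[
|K_l'(u)|=\Big|\int k(x+u)^lf'(x)\,dx\Big|\le C\epsilon^l .
\]
Together with $K_1(0)=0$, this yields $|\Phi'(\epsilon)|\le C\epsilon^2$, and hence $|\lambda_\epsilon-1|\le C\epsilon$.

Finally let $y\ge1/2$. The function $g_\epsilon$ differs by at most $\epsilon$ from the projection onto $[-3/2,3/2]$, whose error is $\min(y,\frac32-B)\le3$. Therefore
\[
\rho(y)\le E\big[\min(y,\tfrac32-B)^2\big]+C\epsilon\le\beta y^2+C\epsilon,
\]
where $\beta=E[\min(1,3-2B)^2]<1$. It follows that
\[
\Delta(y)\ge(1-\beta-C\epsilon)y^2\ge\frac{1-\beta}{2}\,(y-\epsilon)^2 .
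\]
The lemma holds with $c_0=\min\{1/240,(1-\beta)/2\}$.
\end{proof}

\end{document}
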